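# How Many Sleep Phases Does Dynamic Weight Sharing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Real neurons cannot tie their weights together. Pogodin et al. (2021) showed that a locally connected network can instead average its weights in sleep-like phases, but their best results needed implausibly frequent sleep. Here we prove that on some tasks no plasticity rule can repair this. We give every position unlimited memory and computation, and assume that positions communicate only in sleep, contributing $B$ bits each time. The tasks consist of features that are built on one another, with a signal that is polynomially small in $B$ and in the network size. For gated networks of polynomial size whose filters hold $D$ bits, nearly $D$ sleeps (up to a logarithmic factor) are needed to save even 1% of the images required without sharing. In contrast, a Hebbian rule with one sleep per filter comes within a logarithmic factor of convolutional efficiency. When $B$ is superpolynomial in the network size but subexponential in $D$, we find the exact trade-off: with a fraction $\theta$ of the images needed without sharing, strictly between the convolutional threshold and one, $(1+o(1))(1-\theta)D/\log_2B$ sleeps are necessary and sufficient.

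## 1 Introduction

Convolutional networks are the standard model of the ventral visual stream. Because they use the same filter at $P$ positions, every image supplies $P$ training examples for that filter. Locally connected networks, which have separate weights at each position, are more realistic, but they lose this benefit and perform worse on hard tasks [2].

Pogodin et al. [1] proposed *dynamic weight sharing* to close the gap. Training is interrupted by sleep phases, in which lateral connections and Hebbian plasticity move the weights to their mean across positions. The result depends strongly on how often this happens. On ImageNet, their convolutional network reached 63.5% top-1 accuracy, and sharing every 1, 10 or 100 batches gave 61.7%, 59.3% or 54.5%. They regarded a sleep after every batch as implausible, and suggested that slower learning over more epochs might allow rarer sleep.

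This leaves open whether the need for many sleeps is a defect of gradient descent or of the approach itself. A better rule might store and replay its inputs, test many hypotheses while awake, and use spare synapses to report on all of them in a single sleep.

Here we show that the obstacle can be fundamental. We consider all rules in which positions communicate only during sleep and with finite precision, on tasks with weak features that are built on one another.

First, we prove that such a rule learns only logarithmically many filters per sleep, as long as each position has too little data to proceed alone (Theorem 1). This applies to any chain of features that satisfies a decorrelation condition, including strided threshold networks with random filters.

Second, for gated networks we find the trade-off between sleeps and images, including its leading constant when the number of shared bits is large (Theorem 2). A sleep that exchanges $B$ bits is worth just $\log_2B$ bits of the filters.

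Third, the lower bound is close to the largest possible. For a known family of $2^D$ tasks, $D+1$ sleeps reproduce any error-tolerant gradient descent on a position-averaged loss, given enough synapses and computation (Proposition 2).

## 2 Related work

The benefit of weight sharing has been quantified in several models [3, 4, 5], where it is roughly a factor equal to the number of positions. These studies compare permanent sharing with none.

Dynamic weight sharing is a form of distributed learning with intermittent communication. Multi-round lower bounds in this area usually restrict the learner, for instance to gradient-like operations [6, 7] or linear measurements [8]. Information-theoretic bounds allow arbitrary local computation, but mostly constrain the total number of bits [9, 10, 11, 12] or a single round [6]. A bound on total bits cannot give our result, because the Hebbian rule of Section 3.3 can succeed with fewer bits in total than a failing rule spends in one sleep. Our Lemma 1 is closest to the bound of Dagan and Shamir [11] for finding one weakly biased feature among many. Truncating likelihood ratios is also a familiar device in this literature.

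The idea that a chain of dependencies forces many rounds comes from pointer chasing [13], where different players hold different links of the chain. Related separations are known for statistical queries and for users who each hold one private or compressed example [14, 15, 16]. In our setting all positions sample the same distribution, and each may hold 99% of the data it would need alone. We are not aware of an earlier nearly linear round bound, or an exact trade-off, in that setting.

Our gated task is a version of the staircase functions of Abbe et al. [17]. The decorrelation condition is of the kind used in statistical query lower bounds [18], including those for random deep networks [19]. The upper bounds adapt the decoding of tree codes [20] (see also [21]) and the median mechanism [22].

## 3 Weight sharing with few sleep phases

### 3.1 Chains of features

An image consists of $P\ge2$ patches, one per position. Patches lie in a finite set with a background distribution $\mu$, and we write $\langle f,g\rangle=\mathbb E_\mu fg$.

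A teacher network has filters $u_1,\dots,u_T$, drawn independently from finite sets. It computes features $h_t(x)\in\{\pm1\}$, where $h_t$ depends only on $u_{1:t}=(u_1,\dots,u_t)$, and $\mathbb E_\mu h_t=0$ for all filter values. There are $T$ classes. The patches of an image of class $t$ are independent, with distribution

$$\big(1+\lambda h_t(x)\big)\,\mu(x),\qquad 0<\lambda\le 1/2. \tag{1}$$

The optimal classifier is convolutional: it averages each $h_t$ over positions and picks the largest. The learner receives $N$ labeled images per class. Each patch carries information

$$I=\tfrac{1+\lambda}{2}\ln(1+\lambda)+\tfrac{1-\lambda}{2}\ln(1-\lambda),\qquad \lambda^2/2\le I\le\lambda^2 .$$

We say that the chain *decorrelates at rate $\gamma$ over range $k$* if, for all $k\le t\le T$, all values of $u_{1:t-k}$ and all functions $f$,

$$\mathbb E_{u_{t-k+1:t}}\langle f,h_t\rangle^2\le e^{-\gamma k}\langle f,f\rangle. \tag{2}$$

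In words, a feature cannot be guessed when its last $k$ filters are unknown. We use two examples, both with uniform $\pm1$ pixels. Condition (2) is checked in Appendix A.1.

**Strided network.** The patch has $d^T$ pixels, with $d\ge3$ odd. Layer $t$ applies a uniformly random filter $u_t\in\{\pm1\}^d$ with stride $d$, followed by a sign nonlinearity. The feature $h_t$ is the first unit of layer $t$. Here $\gamma=\frac12\ln d$ for every range $k\le T$.

**Gated network.** The patch consists of blocks $x_1,\dots,x_T\in\{\pm1\}^d$, with $d\ge2$. Each filter is a uniformly random standard basis vector, so the filters hold $D=T\log_2d$ bits. For a window $w\le T$,

$$h_t(x)=\prod_{s=\max(1,\,t-w+1)}^{t}u_s^\top x_s .$$

Here $\gamma=\ln d$ for every range $k\le w$. With $w=T$ this is a deep network in which each layer gates the next. With small $w$ it is a single layer of $T$ channels, followed by products of neighboring channels. A long chain therefore needs neither great depth nor large patches.

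For the gated network with $w\ln d\gg\ln(Td)$, the threshold for recovering the first $(1-o(1))T$ filters is $\ln d/I$ patches per class (Appendix B.2). The numbers of images per class needed without sharing and with full sharing are thus

$$N_{\rm LC}=\frac{\ln d}{I},\qquad N_{\rm conv}=\frac{N_{\rm LC}}{P}.$$

### 3.2 Wake–sleep rules

A *rule with $R$ sleeps of $B$ bits* works as follows. Before each sleep, every position sets $m$ weights, each to one of $2^b$ equally spaced values, where $B=mb$. These weights can be any randomized function of that position's patches, the labels, and the results of earlier sleeps. During sleep, all positions learn the average of each weight across positions. At the end, an estimate of the filters, or a function $\hat h$ with $\langle\hat h,\hat h\rangle\le1$, is computed from the averages. A position's private estimate can be made public with one more sleep if it fits in $B$ bits.

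Local memory and computation are unrestricted. The definition includes replay, any number of epochs, and backpropagation for any loss that is a sum over positions.

### 3.3 A Hebbian rule with one sleep per filter

In both examples $h_t=\operatorname{sign}(u_t^\top a_t)$, where the presynaptic activity $a_t\in\{\pm1\}^d$ is computed from the patch and the earlier filters. This suggests a simple rule. In wake phase $t$, the synapses of filter $t$ add up $a_t$ whenever the label is $t$. Sleep averages these sums. Each position then takes their signs (strided network) or keeps the largest entry (gated network).

**Proposition 1.** *This rule recovers all filters in $T$ sleeps with probability at least $0.9$, provided that $NP\ge8\ln(20Td)/(c\lambda)^2$. Here $c=1$ for the gated network and $c=1/\sqrt{2d}$ for the strided network.*

For the gated network, this is within a logarithmic factor of $N_{\rm conv}$.

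## 4 A lower bound for all local rules

Suppose the first $t$ filters are known. The feature $k$ steps ahead is one of about $e^{\gamma k}$ uncorrelated candidates. Writing $\theta=NI/\gamma$, a position's own data reduce this number to about $e^{(1-\theta)\gamma k}$. With $B$ bits it can report on roughly $B$ of them. So once $(1-\theta)\gamma k$ exceeds $\ln B$, the report should say almost nothing about the true feature. The following theorem makes this precise, and shows that the small leaks do not compound over many sleeps.

**Theorem 1.** *Suppose the chain decorrelates at rate $\gamma$ over range $k$, and $\theta=NI/\gamma<1$. Let $\Lambda\ge\ln(PT(1+\gamma))$, and assume that*

$$(1-\theta)\gamma k\ge\ln B+17\Lambda+7\sqrt{\Lambda\gamma k},\qquad \lambda B\le e^{-10\Lambda}. \tag{3}$$

*Then every rule with $R$ sleeps of $B$ bits satisfies*

$$\mathbb E\langle\hat h,h_t\rangle^2\le e^{-\Lambda}\qquad\text{for all } (R+1)k\le t\le T,$$

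*where the expectation is over the filters, the data and the rule's randomness. This holds even if each sleep reveals every position's weights to all the others.*

The proof is in Appendix A. Because of its last sentence, the theorem does not depend on how sleep is implemented. In particular, it covers the averaging within modules used in [1].

### 4.1 Networks of polynomial size

**Corollary 1.** *Fix $A>0$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $A$ and $\varepsilon$, for which the following holds. Take the strided network, or the gated network with $w\ge C\ln(PTd)/\ln d$. Suppose that $B\le(PTd)^A$, $\lambda\le(PTd)^{-A-10}$ and $N\le(1-\varepsilon)\gamma/I$. Then any rule that recovers the first half of the filters with probability at least $1/2$ has*

$$R\ge c\,\frac{T\ln d}{\ln(PTd)}-1 .$$

For the gated network, $\gamma/I=N_{\rm LC}$. Saving any fixed fraction of the images therefore takes $\Omega(D/\log(PTd))$ sleeps, while $T\le D$ sleeps save almost a factor of $P$.

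### 4.2 Large images

In Corollary 1, a whole image carries little signal. We can remove this feature by using the fact that sleep reveals only averages.

**Corollary 2.** *Fix an integer $A\ge1$. Take the gated network with $d=2$, $w=T$ and $T$ large. There are $P$ and $1/\lambda$, both polynomial in $T$, such that:*

1. *The Hebbian rule, sleeping after every image, recovers all filters from one image per class with probability at least $0.9$. With these filters, the classification accuracy is at least $0.95$.*
2. *Any rule with $B\le T^2$ and $R\le c_AT/\log T$ needs more than $T^A$ images per class to recover the filters with probability $1/2$.*

Cutting the number of sleeps by a logarithmic factor can thus cost any fixed polynomial factor in images.

## 5 Matching upper bounds

### 5.1 The exact trade-off between sleeps and images

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Consider a sequence of gated networks with*

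$$\ln(PTd)=o(\ln B),\quad \ln B=o(D),\quad w\ln d\ge\tfrac2\varepsilon\ln B,\quad \lambda B\le(PTd)^{-10},$$

*and with $(1+\varepsilon)N_{\rm conv}\le N\le(1-\varepsilon)N_{\rm LC}$. Let*

$$R_*=\Big(1-\frac{N}{N_{\rm LC}}\Big)\frac{D}{\log_2B}. \tag{4}$$

*Any rule that recovers the first $(1-o(1))T$ filters with probability at least $1/2$ needs $(1-o(1))R_*$ sleeps. Some rule does so, with probability $1-o(1)$, in $(1+o(1))R_*$ sleeps.*

Equation (4) can be read as a budget. Of the $D$ bits to be learned, a position's own images pay for a fraction $N/N_{\rm LC}$. Sleep pays for the rest, at $\log_2B$ bits each time. Within this regime, adding positions has no leading-order effect once the pooled data suffice.

### 5.2 No gradient descent run needs many more sleeps

Call a deterministic procedure *$(q,\tau)$-tolerant* for a family of tasks if it adaptively requests at most $q$ class-conditional means of $[-1,1]$-valued functions of a patch, and succeeds whenever all answers are accurate to $\tau$. This is the statistical query model [23]. It includes gradient descent on a convolutional network, provided the loss is an average over positions, the gradients are bounded, and errors of size $\tau$ do not prevent learning.

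**Proposition 2.** *Suppose a known family of at most $2^D$ tasks, with patches i.i.d. given the class, has a $(q,\tau)$-tolerant procedure, $\tau\le1/2$. Then some rule succeeds with probability at least $0.9$ using at most $D+1$ sleeps of $O(q\log(1/\tau))$ bits. Each wake phase uses $\lceil C\tau^{-2}\ln(20q(D+1))/P\rceil$ new images per class, for an absolute constant $C$.*

The gated network has a $(Td,\lambda/3)$-tolerant procedure. So with polynomial resources and enough positions, the worst-case number of sleeps for tasks of this kind is $D$, up to a logarithmic factor.

## 6 Discussion

We showed that dynamic weight sharing can require a number of sleeps nearly proportional to the number of filters, whatever happens between sleeps. The cause is that a position cannot tell which of its observations matter until the earlier features have been agreed on. Smaller learning rates and more epochs can lengthen the interval between sleeps, but on these tasks they cannot bring the number of sleeps below our bound.

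The results have several limitations. First, positions communicate only in sleep. An error signal that depends on the pooled activity of the network is itself a form of communication, and each such broadcast counts as a sleep in our model. Second, we assume a weak signal, and have not optimized the exponents. Some such assumption is needed: in the gated network, if $\lambda^2B\gg T^2d\ln(Td)$, enough raw patches can be sent in a single sleep. Third, our patches are independent and the tasks are idealized, so we do not know how long the corresponding chains are in natural images. Finally, the rules of Section 5 establish what is possible in principle. They are not biologically plausible.

If the visual system does obtain the statistical benefit of convolution on long chains of weak features, it must exchange information across positions many times. This favors mechanisms that also operate during waking, or that alternate replay and sharing many times within one night.

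# Appendices

We use one concentration bound throughout. Let $S_j$ be the sum of $\ln(1+\lambda h(x))$ over $j$ independent patches, each drawn from (1) and evaluated with its true feature $h$. Each term has mean $I$ and range $\ln\frac{1+\lambda}{1-\lambda}\le2.2\lambda$. As $\lambda^2\le2I$, Hoeffding's maximal inequality gives, for either sign,

$$\Pr\Big[\max_{j\le n}\pm(S_j-jI)\ge y\Big]\le\exp\Big(-\frac{y^2}{5nI}\Big). \tag{5}$$

## A Lower bounds

### A.1 The two examples decorrelate

**Gated network.** For $k\le\min(w,t)$, the $d^k$ values of $u_{t-k+1:t}$ give distinct products of pixels. These are orthonormal, so Bessel's inequality gives (2) with $\gamma=\ln d$.

**Strided network.** Fix $u_{1:t-k}$. The units of layer $t-k$ are independent uniform signs. Draw the next $k$ filters twice, independently, and let $\rho_j$ be the correlation of corresponding units in the two networks after $j$ more layers, so that $\rho_0=1$. Pairs of units at different locations are independent.

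Let $c_S$ be the Fourier coefficients of the majority function on $d$ bits. If the two filters at step $j$ are $u$ and $u'$, then

$$\rho_j=\sum_Sc_S^2\,\rho_{j-1}^{|S|}\prod_{i\in S}u_iu_i',\qquad \mathbb E[\rho_j^2\mid\rho_{j-1}]=\sum_Sc_S^4\,\rho_{j-1}^{2|S|}.$$

We have $c_\emptyset=0$ and $\sum_Sc_S^2=1$. Majority is monotone, so $|c_S|\le c_{\{i\}}$ for $i\in S$, and by symmetry $c_{\{i\}}^2\le1/d$. Hence $\mathbb E\rho_k^2\le d^{-k}$.

The quantity $\mathbb E\rho_k^2$ is the squared Hilbert–Schmidt norm of the operator $f\mapsto\mathbb E\,\langle f,h_t\rangle h_t$. Its operator norm is therefore at most $d^{-k/2}$, which is (2).

### A.2 A single message

Let $Q_u^t$ be the law of one position's data when classes $1,\dots,t$ follow (1) and all later classes follow $\mu$. It depends only on $u_{1:t}$, and the true law is $Q_u^T$. For a function $M$ of the data, $\mathrm{TV}_M(Q,Q')$ denotes the total variation distance between the laws of $M$ under $Q$ and $Q'$.

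**Lemma 1.** *Under the assumptions of Theorem 1, let $M$ be a fixed function of one position's data with at most $e^\beta$ values, where $\beta=TB$. For every $k\le t\le T$ and every value of $u_{1:t-k}$,*

$$\mathbb E_{u_{t-k+1:t}}\,\mathrm{TV}_M(Q_u^t,Q_u^{t-1})\le e^{-6\Lambda}.$$

*Proof.* Write $v=u_{t-k+1:t}$, let $h_v$ be the corresponding feature $h_t$, and set $\kappa=e^{-\gamma k}$. By duality, (2) implies that for any coefficients $\alpha_v$,

$$\|\mathbb E_v\,\alpha_vh_v\|_{L^2(\mu)}^2\le\kappa\,\mathbb E_v\alpha_v^2. \tag{6}$$

Let $\mathbb E_0$ denote expectation under $Q_0=Q_u^{t-k}$, which does not depend on $v$. Let $x^1,\dots,x^N$ be the patches of class $t$. Let $\mathcal F_i$ be generated by $x^1,\dots,x^i$ and the patches of all other classes.

Define $\ell_{v,i}$ as the likelihood ratio of $Q_u^t$ to $Q_0$ on $\mathcal F_i$. It is a $Q_0$-martingale of mean one, with

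$$\ell_{v,i}=\ell_{v,i-1}\big(1+\lambda h_v(x^i)\big).$$

The density of $Q_u^{t-1}$ is $\ell_{v,0}$, and that of $Q_u^t$ is $\ell_{v,N}$.

**Truncation.** Put $K=\exp(\theta\gamma k+\sqrt{40\Lambda\gamma k})$. Let $\sigma_v$ be the first $i\ge0$ with $\ell_{v,i}>K$, or $N$ if there is none. By optional stopping, $\ell_{v,\sigma_v}$ is the density of a probability measure $\tilde Q_v$, which agrees with $Q_u^t$ on $\{\sigma_v=N\}$. Each $\ln\ell_{v,i}$ is a partial sum over at most $Nk$ patches, and $NkI=\theta\gamma k$. So (5) gives

$$\mathrm{TV}(\tilde Q_v,Q_u^t)\le Q_u^t(\sigma_v<N)\le e^{-8\Lambda}. \tag{7}$$

**Decomposition over patches.** Let $\alpha_{v,i}=\ell_{v,i-1}\mathbf 1\{\sigma_v\ge i\}$. It lies in $[0,K]$ and is $\mathcal F_{i-1}$-measurable, and

$$\ell_{v,\sigma_v}-\ell_{v,0}=\lambda\sum_{i=1}^N\alpha_{v,i}h_v(x^i).$$

Choose signs $s_v(M)$ that attain the total variation distance. Then

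$$\mathbb E_v\mathrm{TV}_M(\tilde Q_v,Q_u^{t-1})=\frac\lambda2\sum_i\mathbb E_0\,\phi_i(x^i),\qquad \phi_i=\mathbb E_v\big[s_v(M)\alpha_{v,i}h_v\big].$$

The function $\phi_i$ is determined by $M$ and $\mathcal F_{i-1}$, and has mean zero under $\mu$. With $g_i=\mathbb E_v\alpha_{v,i}$, we have $\|\phi_i\|_\infty\le g_i$. By (6), $\|\phi_i\|_{L^2(\mu)}^2\le\kappa Kg_i$.

Let $\nu_i$ be the law of $x^i$ given $M$ and $\mathcal F_{i-1}$ under $Q_0$, and let $\Delta_i=\mathrm{KL}(\nu_i\|\mu)$. We use the identity

$$\nu_i-\mu=2\sqrt\mu\,(\sqrt{\nu_i}-\sqrt\mu)+(\sqrt{\nu_i}-\sqrt\mu)^2$$

and the bound $\sum_x(\sqrt{\nu_i}-\sqrt\mu)^2\le\Delta_i$. Together with Cauchy–Schwarz, they give

$$\mathbb E_{\nu_i}\phi_i\le2\sqrt{\kappa Kg_i\Delta_i}+g_i\Delta_i. \tag{8}$$

Let $H_i\in[0,\beta]$ be the entropy of the conditional law of $M$ given $\mathcal F_i$. Under $Q_0$, the patch $x^i$ has law $\mu$ given $\mathcal F_{i-1}$. By symmetry of mutual information,

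$$\mathbb E_0[\Delta_i\mid\mathcal F_{i-1}]=\mathbb E_0[H_{i-1}-H_i\mid\mathcal F_{i-1}].$$

In particular, $\sum_i\mathbb E_0\Delta_i\le\beta$. We now sum the two terms of (8).

**The square-root term.** Since $\mathbb E_0g_i\le1$, Cauchy–Schwarz gives

$$\sum_i\mathbb E_0\sqrt{g_i\Delta_i}\le\sqrt{N\beta}.$$

**The linear term.** Let $g_i^*=\max_{j\le i}g_j$, which is nondecreasing and $\mathcal F_{i-1}$-measurable. Summation by parts gives

$$\sum_i\mathbb E_0\,g_i\Delta_i\le\mathbb E_0\sum_ig_i^*(H_{i-1}-H_i)\le\beta\,\mathbb E_0g_N^*.$$

We have $g_i\le\min(K,\mathbb E_v\ell_{v,i-1})$, and $\mathbb E_v\ell_{v,i}$ is a nonnegative martingale of mean one. Doob's inequality gives $Q_0(g_N^*>z)\le1/z$, and so $\mathbb E_0g_N^*\le1+\ln K$.

**Combining the terms.** With (7), we obtain

$$\mathbb E_v\mathrm{TV}_M(Q_u^t,Q_u^{t-1})\le e^{-8\Lambda}+\sqrt{N\lambda^2\kappa K\beta}+\tfrac12\lambda\beta(1+\ln K).$$

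By (3), $\kappa KB\le e^{-17\Lambda}$. Also $N\lambda^2T\le2\gamma T\le e^\Lambda$, so the second term is at most $e^{-8\Lambda}$. Next, $\ln K\le\gamma k\le\gamma T$, so the third term is at most $\lambda Be^{2\Lambda}\le e^{-8\Lambda}$. Finally, $3e^{-8\Lambda}\le e^{-6\Lambda}$ because $e^\Lambda\ge2$. ∎

### A.3 Many sleeps: proof of Theorem 1

We may assume that $(R+1)k\le T$. By conditioning on the rule's randomness, we may take the rule to be deterministic. We give each position all of its data at the start, and make all weights public at each sleep.

Given the public record, let $\mathcal A_{p,r}$ be the set of datasets on which position $p$ would have produced its first $r$ recorded messages, in response to the recorded earlier sleeps. Positions are independent given $u$. The record of the first $r$ sleeps therefore has probability $\prod_pQ_u^T(\mathcal A_{p,r})$. Define the event

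$$E_r=\Big\{Q_u^T(\mathcal A_{p,r})\le\big(1+\tfrac1P\big)\,Q_u^{rk}(\mathcal A_{p,r})\ \text{ for all }p\Big\}. \tag{9}$$

The event $E_0$ always holds.

**Isolating one position.** Fix $r\ge1$ and $p$. Let $F$ be the event that the inequality in (9) fails for this $r$ and $p$. Both $F$ and $E_{r-1}$ are determined by $u$, the first $r-1$ sleeps, and the $r$-th message of $p$. Given $u$, this partial record has probability

$$Q_u^T(\mathcal A_{p,r})\prod_{p'\ne p}Q_u^T(\mathcal A_{p',r-1}).$$

On $E_{r-1}$, we can replace $Q_u^T$ by $Q_u^{(r-1)k}$ in the product over $p'$, at the cost of a factor $(1+1/P)^P\le e$. Hence

$$\Pr(E_{r-1}\cap F)\le e\,{\Pr}'(F),$$

where under $\Pr'$ position $p$ has its true data and all other positions have data from $Q_u^{(r-1)k}$.

**Reducing to a single message.** Under $\Pr'$, condition on $u_{1:(r-1)k}$ and on the other positions' data. The later filters keep their prior distribution. The first $r$ messages of $p$ become a fixed function $M$ of its own data, with at most $2^{rB}\le e^{TB}$ values.

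The level set of $M$ that contains the actual data is exactly $\mathcal A_{p,r}$. Indeed, by induction over sleeps, two datasets that give the same messages from $p$ also give the same messages from everyone else.

For any laws $Q,Q'$ of a message, the set where $Q>(1+1/P)Q'$ has $Q$-probability at most $(P+1)\mathrm{TV}(Q,Q')$. By the triangle inequality,

$${\Pr}'(F)\le(P+1)\sum_{t=rk+1}^T\mathbb E'\,\mathrm{TV}_M(Q_u^t,Q_u^{t-1}).$$

For $t>rk$, the filters $u_{t-k+1:t}$ are independent of everything we conditioned on. Conditioning further on $u_{1:t-k}$, Lemma 1 bounds each term by $e^{-6\Lambda}$.

**Summing over sleeps.** If $E_R$ fails, then for some $r$ the event $E_{r-1}$ holds and $E_r$ fails. Since $R\le T$ and $PT\le e^\Lambda$,

$$\Pr(E_R^c)\le RP\cdot e(P+1)T\,e^{-6\Lambda}\le2e\cdot e^{-4\Lambda}.$$

On $E_R$, the probability of $u$ and the full record is at most $e$ times its value when all positions draw their data from $Q_u^{Rk}$. In that experiment, for $t\ge(R+1)k$, the filters $u_{t-k+1:t}$ are independent of $(\hat h,u_{1:t-k})$. So (2) and (3) give

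$$\mathbb E\langle\hat h,h_t\rangle^2\le e\cdot e^{-\gamma k}+\Pr(E_R^c)\le e\cdot e^{-17\Lambda}+2e\cdot e^{-4\Lambda}\le e^{-\Lambda}.\qquad∎$$

### A.4 Consequences

Suppose a rule recovers $u_{1:t}$ with probability at least $1/2$. The feature computed from its estimate then has $\mathbb E\langle\hat h,h_t\rangle^2\ge1/2$. Whenever Theorem 1 applies with $e^{\Lambda}>2$, this forces

$$R>t/k-1. \tag{10}$$

**Corollary 1.** Take $\Lambda=\ln(PTd)$, which is allowed because $1+\gamma\le d$. The second condition in (3) holds by assumption. As $1-\theta\ge\varepsilon$, the first holds once

$$\gamma k\ge2\varepsilon^{-1}\ln B+230\,\varepsilon^{-2}\Lambda.$$

We can therefore take $k=O_{A,\varepsilon}(\ln(PTd)/\ln d)$ and apply (10) with $t=\lceil T/2\rceil$. If $k>T$, the claim is trivial for small enough $c$.

**Corollary 2.** Set $\lambda=T^{-10A-24}$ and $P=\lceil8\lambda^{-2}\ln(40T)\rceil$. Proposition 1 applies with $N=1$. On an image of class $t$, the feature $h_s$ has mean $\lambda$ if $s=t$, and mean zero otherwise. By Hoeffding's inequality, all $T$ pooled features are within less than $\lambda/2$ of their means with probability at least $1-2Te^{-P\lambda^2/8}\ge0.95$. This proves part 1.

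For part 2, divide the positions into $G=T^{A+1}$ groups of size at most $\lceil P/G\rceil$. Treat each group as one position with $N\lceil P/G\rceil$ patches per class, adding independent patches if needed. The groups can simulate the rule by publishing the sums of their members' weights. For large $T$ this takes at most $B'=T^3$ bits per group and sleep, since $m(b+\lceil\log_2P\rceil)\le T^3$.

Take $\Lambda=\ln(2GT)$, so that $\lambda B'\le e^{-10\Lambda}$ for large $T$. If $N\le T^A$, the groups have $\theta=O(\log T/T)\le1/2$. Theorem 1 applies with $k=O_A(\log T)$, and (10) with $t=T$ completes the proof.

**Lower bound in Theorem 2.** Take $\Lambda=\ln(PTd)$. Here $\theta=N/N_{\rm LC}\le1-\varepsilon$ and $\gamma\le\Lambda=o(\ln B)$. So (3) holds for some

$$k=(1+o(1))\frac{\ln B}{(1-\theta)\ln d},$$

which is eventually at most $w$. Since $R_*\to\infty$, (10) gives $R\ge(1-o(1))R_*$. ∎

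## B Upper bounds

### B.1 Proof of Proposition 1

Suppose the earlier filters are correct. In the strided network, $a_t$ consists of the first $d$ units of layer $t-1$. In the gated network, it is $x_t$ multiplied by the other factors of $h_t$. In both cases $a_t$ is uniform on $\{\pm1\}^d$ under $\mu$.

On class $t$, its mean is therefore $\lambda\,\mathbb E_\mu[h_ta_t]=\lambda c'u_t$. For the gated network, $c'=1$. For the strided network, $c'=\mathbb E|a_{t,1}+\dots+a_{t,d}|/d\ge1/\sqrt{2d}$ by Khintchine's inequality.

By Hoeffding's inequality, a given coordinate of the average over $NP$ patches errs by $c\lambda/2$ or more with probability at most $2e^{-NPc^2\lambda^2/8}\le1/(10Td)$. Take a union bound over all $Td$ coordinates, computed with the true earlier filters. Induction on $t$ then shows that every filter is recovered. ∎

### B.2 Decoding a block of filters

Consider the gated network, with $\gamma=\ln d$. Suppose $u_{1:t}$ is known, and let $n\le\min(w,T-t)$. A *candidate* $v$ is a value for the next $n$ filters. Its likelihood is the product of $1+\lambda h_s(x;v)$ over the available patches $x$ of each class $s=t+1,\dots,t+n$.

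Suppose $v$ first differs from the truth at the $(j+1)$-th filter of the block. On the first $j$ classes it has the same likelihood as the truth. On each later class its feature is orthogonal to the true one, because $n\le w$. Under the true distribution, *its likelihood on the last $n-j$ classes therefore has mean one.*

**Lemma 2.** *Let $\varepsilon\in(0,1)$ and $\Lambda\ge\ln(Td)$, and put $n_0=\lceil C\Lambda/(\varepsilon^2\gamma)\rceil$ for a large absolute constant $C$. Suppose there are $N'$ patches per class, with $N'I\ge(1+\varepsilon)\gamma$. With probability at least $1-2Te^{-4\Lambda}$, every candidate whose log-likelihood is at least that of the truth minus 2 is correct on all but the last $n_0$ filters of the block.*

*Proof.* Fix $i>n_0$. Consider the candidates, at most $d^i$ of them, whose first error is at the $i$-th filter from the end of the block. By Markov's inequality, with probability at least $1-e^{-4\Lambda}$, all of them have log-likelihood at most $\gamma i+4\Lambda$ on the last $i$ classes.

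Put $J=N'Ii\ge(1+\varepsilon)\gamma i$. By (5), with probability at least $1-e^{-4\Lambda}$, the truth has log-likelihood at least $J-\sqrt{20\Lambda J}$ on those classes. The gap is at least

$$\frac{\varepsilon}{1+\varepsilon}J-\sqrt{20\Lambda J}-4\Lambda,$$

which exceeds 2 because $J\ge C\Lambda/\varepsilon^2$. A union bound over $i$ finishes the proof. ∎

This justifies the thresholds of Section 3.1. If $w\ln d\gg\ln(Td)$, apply the lemma with $\Lambda=\ln(Td)$ to successive blocks of length $\min(w,T-t)$, each time discarding the last $n_0=o(w)$ filters. This recovers the first $(1-o(1))T$ filters with probability $1-o(1)$. Conversely, the data carry at most $TN'I$ nats about the filters, so by Fano's inequality such recovery requires $N'I\ge(1-o(1))\ln d$.

### B.3 Upper bound in Theorem 2

Let $\Lambda=\ln(PTd)$. Choose the largest integer $k$ such that

$$(1-\theta)\gamma k+2y+C_0\Lambda\le\ln B,\qquad y=\sqrt{20\Lambda\gamma k}, \tag{11}$$

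where $C_0$ is a large absolute constant. Then $k=(1-o(1))\ln B/((1-\theta)\gamma)$. In particular, $k\le w$ and $n_0=o(k)$.

**The rule.** Suppose $u_{1:t}$ has been decoded, and let $n=\min(k,T-t)$. Position $p$ computes the likelihood $\ell_p(v)$ of every candidate from its own patches. It lists the candidates with $\ln\ell_p(v)\ge\theta\gamma n-y$, together with their log-likelihoods rounded to within $1/P$.

Each position writes its list into its own slot of $\lfloor B/P\rfloor$ binary weights, and sets all other weights to zero. It leaves the slot empty if the list does not fit. The averages then reveal all the lists.

Among the candidates that appear on every list, the rule picks the one with the largest total score, and accepts all but its last $n_0$ filters. It stops after the block that reaches filter $T$.

**The lists contain the truth and are short.** Fix $p$. By (5), two facts hold with probability at least $1-2e^{-4\Lambda}$. The truth is on the list, and for every $j\le n$ its likelihood on the first $j$ classes is at most $e^{\theta\gamma j+y}\le d^je^y$.

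For $j<n$, let $Z_j$ be the total likelihood, on the last $n-j$ classes, of the candidates whose first error is at filter $j+1$ of the block. Put $Z_n=1$. Then $\mathbb EZ_j\le d^{n-j}$. By Markov's inequality, $\sum_jd^jZ_j\le(n+1)d^ne^{4\Lambda}$ with probability at least $1-e^{-4\Lambda}$. On these events,

$$\sum_v\ell_p(v)\le e^y\sum_{j=0}^nd^jZ_j\le e^{\gamma n+y+5\Lambda}.$$

The list thus has at most $e^{(1-\theta)\gamma k+2y+5\Lambda}$ entries. Its scores lie in an interval of length at most $\gamma k+2y+5\Lambda$. As $k\le T$, each entry takes $e^{O(\Lambda)}$ bits. By (11), the list fits in its slot.

**Decoding.** The selected candidate has total log-likelihood at least that of the truth minus 2. Since $NPI\ge(1+\varepsilon)\gamma$, Lemma 2 shows that the accepted filters are correct.

All these events are defined using the true preceding filters, so a union bound over the at most $T$ blocks applies even though the blocks overlap. The total failure probability is at most $T(3P+2T)e^{-4\Lambda}=o(1)$. The rule recovers $T-n_0=(1-o(1))T$ filters in at most

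$$\lceil T/(k-n_0)\rceil=(1+o(1))R_*$$

sleeps. ∎

### B.4 Proof of Proposition 2

All positions maintain the same set $V$ of possible tasks, initially the whole family. In each wake phase they simulate the entire procedure, answering every request with a median of its values over $V$.

Each position then estimates all $q$ requested means from new images, rounds them to within $\tau/6$, and submits them to sleep. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all averages in the first $D+1$ phases are within $\tau/3$ of the true means. Assume that this holds.

If every average is within $2\tau/3$ of the simulated answer, then all answers were accurate to $\tau$. The simulated procedure has succeeded, and the rule returns its output.

Otherwise, for some request, the true mean lies strictly on a known side of the median. Keeping only the tasks on that side retains the true task and removes at least half of $V$. This can happen at most $D$ times. ∎
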